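# A second-moment proof of the limit theory for model averaging in semiparametric likelihood problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Claeskens & Carroll (2007) gave the limiting distribution of estimators after model selection or averaging, under local misspecification, when an unknown function of a scalar covariate is profiled out by local linear fitting. We give a short proof based on Taylor's formula, variance calculations and Lindeberg's theorem. It needs no uniform convergence rate for the fitted curve, no empirical process theory and no contiguity. We use an explicit form of their smoothness and moment conditions, and bandwidths with $nh^2\to\infty$ and $nh^8\to0$. This range is narrower than the published one, but a Gaussian example shows that the result is false for every other bandwidth in the published range. If the profile equation has several solutions, the result concerns those within $n^{-1/4}$ of the limiting parameter value, whose existence we prove.

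*Some key words:* Akaike information criterion; Bandwidth; Local likelihood; Local misspecification; Model averaging; Profile likelihood; Semiparametric model.

## 1. INTRODUCTION

Suppose that a response $Y$ depends parametrically on covariates $Z$ and nonparametrically on a scalar covariate $X$, through a loglikelihood

$$\sum_{i=1}^n\mathcal L\{Y_i,Z_i,\beta,\theta(X_i)\}.\tag{1}$$

Claeskens & Carroll (2007) extended the model averaging theory of Hjort & Claeskens (2003) to this setting, with the semiparametric information bound in the role of the Fisher information. Their Theorem 1 expands the profile estimator, their Theorems 2–5 deal with submodels, and their Theorem 6 gives the limit of an averaged estimator. Our aim is to prove all six directly.

The original proof has three layers. Uniform rates for the fitted curve and its derivatives are derived from Claeskens & Van Keilegom (2003). The fitted curve is then replaced by its target, by the argument of Severini & Wong (1992, Proposition 2). Finally, Le Cam's lemmas carry the reduced-model result over to the misspecified model.

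Other treatments include Murphy & van der Vaart (2000), who expand exact profile likelihoods under Donsker conditions, and Van Keilegom & Carroll (2007), who allow nonsmooth criteria. Lam & Fan (2008) study kernel profiling in quasilikelihood models of growing dimension. For local linear fits with $h=n^{-a}$ they obtain the rate of a local maximizer when $1/8<a<1/2$, and its normality when $3/20<a<2/5$. Zhu & Zou (2018) revisit model averaging in (1), and Zhang & Liang (2011) treat additive partially linear models with splines. Lee et al. (2025) avoid empirical process conditions by using contiguity, but for sieve estimators.

Our proof has one main step. After a linear change of variables, the error in the fitted curve and its gradient in $\beta$ are, to second order, linear functions of a single sample average and of $\beta$. They enter the profile score with multipliers that have conditional mean zero, so a variance calculation disposes of them. The fitted curve is never differentiated in $x$, and is differentiated only once in $\beta$. The calculation is made under the true distribution, and every submodel estimator then emerges as a projection of the same random vector.

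The individual devices are not new. The change of variables follows the least favourable direction, as in Severini & Wong (1992) and Murphy & van der Vaart (2000). Splitting a kernel double sum into diagonal, linear and degenerate parts is standard; see Newey & McFadden (1994) and, for the bias caused by small bandwidths, Cattaneo & Jansson (2018). Uniform consistency from second moments when $nh^2\to\infty$ goes back to Parzen (1962), and our way of locating a root to Cramér (1946). What we add is an arrangement in which these devices suffice, on the whole range of bandwidths where the theorem is true.

## 2. DEFINITIONS AND MODEL ASSUMPTIONS

For each $n$ the observations are independent and identically distributed. The true curve $\theta$ and the distribution of $(X,Z)$ are fixed. The parameter is $\beta=(\alpha,\gamma)$, with $\gamma$ of dimension $k$, and its true value is

$$\beta_n=\beta_0+n^{-1/2}\Delta,\qquad \beta_0=(\alpha_0,0),\qquad \Delta=(0,\delta).$$

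Probabilities and expectations refer to this true value. Write $\ell(\beta,v)=\mathcal L(Y,Z,\beta,v)$, where $v$ ranges over a compact interval $H$ whose interior contains the range of $\theta$. Variables used as subscripts denote derivatives, and subscripts $i,j$ label observations.

Let $K_h(\cdot)=K(\cdot/h)/h$. The local linear estimator $\hat\theta(x,\beta)$ is the intercept $\psi_0$ of the line that maximizes

$$n^{-1}\sum_{j=1}^nK_h(X_j-x)\,\ell_j\{\beta,\psi_0+\psi_1(X_j-x)\}\tag{2}$$

among lines with values in $H$ on $[x-h,x+h]$. We shall see that this constraint is asymptotically inactive. The profile loglikelihood is

$$\mathrm{PL}(\beta)=\sum_{i=1}^n\ell_i\{\beta,\hat\theta(X_i,\beta)\}.$$

A set $A\subset\{1,\dots,k\}$ defines the submodel $V_A=\{\beta:\gamma_j=0\text{ for }j\notin A\}$. Its estimator $\hat\beta_A\in V_A$ solves the profile equation, which says that the gradient $\nabla\mathrm{PL}(\beta)$ is orthogonal to $V_A$. We write 'red' for $A=\emptyset$ and 'full' for $A=\{1,\dots,k\}$.

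Let $G(X)$ be the conditional mean, given $X$, of the Hessian of $\ell$ at $\{\beta_n,\theta(X)\}$, with blocks $G_{\beta\beta}$, $G_{\beta v}$ and $G_{vv}$. Like Claeskens & Carroll we assume the likelihood identities: given $X$, the gradient of $\ell$ at this point has mean zero and covariance matrix $-G(X)$. With derivatives taken at the same point, put

$$g=-G_{\beta v}/G_{vv},\qquad u=\ell_\beta+g(X)\ell_v,\qquad \xi=\ell_v,\qquad \chi=\ell_{\beta v}+g(X)\ell_{vv}.$$

Then

$$E(u\mid X)=0,\qquad E(\xi\mid X)=0,\qquad E(\chi\mid X)=0.\tag{3}$$

If $\theta(x,\beta)$ solves $E\{\ell_v(\beta,v)\mid X=x\}=0$, implicit differentiation shows that $g(x)$ is its gradient at $\beta_n$. Thus $u$ is the semiparametric score $d\ell\{\beta,\theta(X,\beta)\}/d\beta$ at the true value, and the information bound is

$$S_n=E(uu^{\rm T})=-E(G_{\beta\beta}-G_{\beta v}G_{\beta v}^{\rm T}/G_{vv}).\tag{4}$$

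Let $S$ be this matrix for $\delta=0$. Blocks of $S$ carry subscripts and blocks of $S^{-1}$ carry superscripts.

## 3. ASYMPTOTIC RESULTS

### 3.1. Introduction

Conditions B1–B4 of the Appendix are assumed in §§3 and 4. They include $nh^2\to\infty$ and $nh^8\to0$, or equivalently

$$r^2=(nh)^{-1}+h^4=o(n^{-1/2}).$$

They also provide a square-integrable bound $M$ for $\ell$ and its derivatives. Set $\epsilon_n=n^{-1/4}$. If $E(M^2\mid X)$ is bounded by a constant, $\epsilon_n$ may instead be any larger sequence tending to zero.

The following two facts are proved in the Appendix. The first involves no smoothing.

**LEMMA 1.** *The matrix $S$ is positive definite, $S_n\to S$, and $U_n=n^{-1/2}\sum_iu_i\to U\sim N(0,S)$ in distribution.*

**PROPOSITION 1.** *With probability tending to one, $\mathrm{PL}(\beta_n+t)$ is continuously differentiable for $|t|<2\epsilon_n$. Uniformly in these $t$,*

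$$n^{-1}\nabla\mathrm{PL}(\beta_n+t)=n^{-1/2}U_n-S_nt+O_P(1)(r^2+|t|^2).$$

### 3.2. Main results

Let $\Pi_A$ be the projection on $V_A$ that is orthogonal for the norm $\|s\|^2=s^{\rm T}Ss$. Put $T_n=\Delta+S^{-1}U_n$, so that $T_n\to T=\Delta+S^{-1}U\sim N(\Delta,S^{-1})$ in distribution.

**THEOREM 1.** *Under Conditions B1–B4, with probability tending to one, the profile equation of each submodel $A$ has a solution within distance $\epsilon_n$ of $\beta_0$. Every choice $\hat\beta_A$ of such a solution satisfies*

$$n^{1/2}(\hat\beta_A-\beta_0)=\Pi_AT_n+o_P(1),\tag{5}$$

$$2\{\mathrm{PL}(\hat\beta_A)-\mathrm{PL}(\beta_0)\}=\|\Pi_AT_n\|^2+o_P(1).\tag{6}$$

*In particular, if the profile equation has a unique solution, that solution satisfies (5) and (6).*

*Proof.* By Lemma 1 and Proposition 1, uniformly for $|s|\le n^{1/2}\epsilon_n$,

$$n^{-1/2}\nabla\mathrm{PL}(\beta_0+n^{-1/2}s)=S(T_n-s)+o_P(1)(1+|s|).\tag{7}$$

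The radius of this ball tends to infinity. Hence, with probability tending to one, the inner product of (7) with $s$ is negative on the whole boundary. The maximum over the part of the ball in $V_A$ is then attained off the boundary, and gives a solution.

For any solution $\hat s$ in the ball, the inner product of (7) with $\hat s$ vanishes, so $\hat s=O_P(1)$. Therefore $S(T_n-\hat s)$ is orthogonal to $V_A$ up to $o_P(1)$, which is (5). Integrating (7) from $0$ to $\hat s$ shows that the left side of (6) is $2\hat s^{\rm T}ST_n-\|\hat s\|^2+o_P(1)$, and (6) follows. $\square$

Write $\hat\delta=n^{1/2}\hat\gamma_{\rm full}$ and $D=T_\gamma\sim N(\delta,S^{\gamma\gamma})$, where $T_\gamma$ is the $\gamma$-block of $T$.

**COROLLARY 1.** *The estimators of Theorem 1 satisfy*

$$n^{1/2}(\hat\beta_{\rm full}-\beta_n)=S^{-1}U_n+o_P(1)\to N(0,S^{-1}),$$

$$n^{1/2}(\hat\alpha_{\rm red}-\alpha_0)=S_{\alpha\alpha}^{-1}(S_{\alpha\gamma}\delta+U_{n,\alpha})+o_P(1)\to N(S_{\alpha\alpha}^{-1}S_{\alpha\gamma}\delta,\,S_{\alpha\alpha}^{-1}),$$

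$$n^{1/2}(\hat\alpha_{\rm full}-\hat\alpha_{\rm red})=S^{\alpha\gamma}(S^{\gamma\gamma})^{-1}\hat\delta+o_P(1),$$

*with limits in distribution. Moreover, $\hat\alpha_{\rm red}$ and $\hat\gamma_{\rm full}$ are asymptotically independent.*

*Proof.* Apply (5) with $\Pi_{\rm full}=I$ and

$$\Pi_{\rm red}s=(S_{\alpha\alpha}^{-1}(Ss)_\alpha,\,0)=(s_\alpha+S_{\alpha\alpha}^{-1}S_{\alpha\gamma}s_\gamma,\,0).\tag{8}$$

The identity $(SS^{-1})_{\alpha\gamma}=0$ gives both $S^{\alpha\gamma}(S^{\gamma\gamma})^{-1}=-S_{\alpha\alpha}^{-1}S_{\alpha\gamma}$ and $\mathrm{cov}\{(ST)_\alpha,D\}=0$. $\square$

Since $S$ may be replaced by $S_n$ in the expansions, these are Theorems 1, 3 and 4 of Claeskens & Carroll. Their Theorem 2 is the case $\delta=0$.

## 4. MODEL AVERAGING AND INFERENCE

### 4.1. Model selection weights

Let $\mathrm{AIC}_A=2\,\mathrm{PL}(\hat\beta_A)-2|A|$. By (6) and Pythagoras' theorem,

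$$\mathrm{AIC}_A-\mathrm{AIC}_{\rm red}=\|(\Pi_A-\Pi_{\rm red})T_n\|^2-2|A|+o_P(1).$$

The matrix $\Pi_A-\Pi_{\rm red}$ annihilates $V_{\rm red}$, so $T_n$ can be replaced here by $(0,\hat\delta)$. For the full model, (8) gives the difference $\hat\delta^{\rm T}(S^{\gamma\gamma})^{-1}\hat\delta-2k+o_P(1)$.

Distinct submodels give distinct quadratic forms, and $D$ has a density, so ties have probability zero in the limit. Hence the indicator that AIC selects $A$ equals $c_A(\hat\delta)+o_P(1)$ for an almost everywhere continuous function $c_A$. The same holds for weights proportional to $\exp(\mathrm{AIC}_A/2)$.

### 4.2. Limit results and confidence sets

Let $\mu(\beta)$ be continuously differentiable near $\beta_0$, with gradient $\dot\mu=(\mu_\alpha,\mu_\gamma)$ at $\beta_0$. Put $\Lambda_A=\dot\mu^{\rm T}(\Pi_AT-\Delta)$.

**THEOREM 2.** *Under Conditions B1–B4, for the estimators of Theorem 1, $\hat\delta\to D$ and $n^{1/2}\{\mu(\hat\beta_A)-\mu(\beta_n)\}\to\Lambda_A$ in distribution, jointly over all $A$. Let $\hat\mu=\sum_Aw_A\mu(\hat\beta_A)$, where the weights sum to one and $w_A=c_A(\hat\delta)+o_P(1)$ with $c_A$ almost everywhere continuous. Then, in distribution,*

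$$n^{1/2}\{\hat\mu-\mu(\beta_n)\}\to\sum_Ac_A(D)\Lambda_A.$$

*Proof.* By (5) and the delta method, $\hat\delta=T_{n,\gamma}+o_P(1)$ and

$$n^{1/2}\{\mu(\hat\beta_A)-\mu(\beta_n)\}=\dot\mu^{\rm T}(\Pi_AT_n-\Delta)+o_P(1).$$

Both assertions follow from the continuous mapping theorem. $\square$

With two models this gives Theorems 5 and 6 of Claeskens & Carroll. They leave implicit the continuity requirement on the weights, which comes from Hjort & Claeskens (2003).

For confidence intervals, (8) gives $\Lambda_{\rm red}=\Lambda_{\rm full}+\omega^{\rm T}D$, where $\omega=S_{\gamma\alpha}S_{\alpha\alpha}^{-1}\mu_\alpha-\mu_\gamma$. In the two-model case, for any consistent $\hat\omega$, it follows that

$$n^{1/2}\{\hat\mu-\mu(\beta_n)\}-w_{\rm red}\,\hat\omega^{\rm T}\hat\delta\to\Lambda_{\rm full}\sim N(0,\dot\mu^{\rm T}S^{-1}\dot\mu)$$

in distribution. This is the pivot behind their interval. To first order it is the full-model pivot, as Kabaila & Leeb (2006) noted for parametric models.

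## 5. BANDWIDTH EXAMPLE

Condition A1 of Claeskens & Carroll asks only that $h\to0$, $nh/\log n\to\infty$ and $h\ge(\log n/n)^{1-2/\lambda}$, where $\lambda$ is a moment exponent. We show that their conclusion fails for every such bandwidth that violates Condition B1.

Let $X$ be uniform on $[0,1]$. Let the response have components $\theta(X)+\varepsilon$ and $\gamma+\varepsilon'$, where $\varepsilon\sim N(0,\alpha)$, $\varepsilon'\sim N(0,1)$ and $X$ are independent. Take $\theta(x)=x^2$, $\alpha_0=1$, $H=[-1,2]$ and the Epanechnikov kernel, for which

$$K(0)=3/4,\qquad \int K^2=3/5,\qquad \int s^2K(s)\,ds=1/5.$$

Here $\theta(x,\beta)=x^2$ and $G$ is constant. Their remaining conditions hold on compact parameter sets for every finite $\lambda>2$, and so do Conditions B2–B4.

Let $W$ be the local linear least squares smoother matrix. By Bernstein's inequality and a union bound, the local design averages of $K$, $sK$, $s^2K$ and $K^2$ are within $o_P(1)$ of the corresponding integrals, uniformly over the design points. Thus $W_{ij}$ is $n^{-1}K_h(X_j-X_i)$ times a factor that is uniformly $O_P(1)$, and uniformly $1+o_P(1)$ for $X_i\in[h,1-h]$. The absolute row and column sums of $W$, and hence its operator norm, are $O_P(1)$. With the bias $b_i=\sum_jW_{ij}(X_j-X_i)^2$, we obtain in probability

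$$h\,\mathrm{tr}\,W\to3/4,\qquad h\,\mathrm{tr}(W^{\rm T}W)\to3/5,\qquad |b|^2/(nh^4)\to1/25.$$

The endpoints of the $n$ fitted lines have Gaussian errors with conditional variances uniformly $O_P\{(nh)^{-1}\}$. The constraint to $H$ is therefore inactive with probability tending to one. In both models, then,

$$n\hat\alpha=|(I-W)\varepsilon-b|^2=|\varepsilon|^2-\varepsilon^{\rm T}(2W-W^{\rm T}W)\varepsilon-2b^{\rm T}(I-W)\varepsilon+|b|^2.$$

Given the design, the two middle terms have standard deviations $O_P(h^{-1/2})$ and $O_P(n^{1/2}h^2)$, both $o_P(n^{1/2})$. Consequently

$$n^{1/2}(\hat\alpha-1)=n^{-1/2}\sum_i(\varepsilon_i^2-1)+\{\tfrac1{25}+o_P(1)\}(nh^8)^{1/2}-\{\tfrac9{10}+o_P(1)\}(nh^2)^{-1/2}+o_P(1).$$

The two rates have product $h^3\to0$, so the bias terms cannot cancel unless both vanish. The claimed limit $N(0,2)$ therefore holds if and only if $nh^8\to0$ and $nh^2\to\infty$. For example, $h=n^{-1/8}$ gives $N(1/25,2)$ and $h=n^{-1/2}$ gives $N(-9/10,2)$.

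## 6. DISCUSSION

The proof works because of (3), which makes the smoothing error enter the profile score at order $r^2$ and not $r$. Section 5 shows that both parts of $r^2$ really occur. Since $nh^2\to\infty$ is needed in any case, the only uniform law of large numbers in the proof of Proposition 1 can be obtained from second moments.

Claeskens & Carroll define their estimator as the solution of the profile equation, and Theorem 1 covers it whenever that definition is unambiguous. If there are several solutions and $E(M^2\mid X)$ is bounded, the theorem covers every consistent choice, because $\epsilon_n$ may then decrease arbitrarily slowly. We make no claim about other solutions. Two supplementary remarks at the end of the Appendix treat global maximizers and a less smooth $g$.

## APPENDIX

### *Technical details*

*Regularity conditions.* The likelihood identities and the following conditions are imposed under each $\beta_n$ and under $\beta_0$, with $M$ and all constants independent of $n$.

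*Condition B1.* The bandwidth satisfies $nh^2\to\infty$ and $nh^8\to0$.

*Condition B2.* The kernel is a symmetric density supported on $[-1,1]$, continuously differentiable there, with $K(\pm1)=0$. The covariate $X$ takes values in a compact interval, on which its density $f$ is bounded away from zero and infinity. The functions $\theta$ and $g$ have two bounded derivatives.

*Condition B3.* For $\beta$ near $\beta_0$ and $v\in H$, the function $\ell$ and its partial derivatives up to order four exist and are bounded in absolute value by $M=M(Y,Z)$, where $E(M^2)\le C$. The eigenvalues of $-G(x)$ are bounded away from zero and infinity.

*Condition B4.* The only zero of $v\mapsto E\{\ell_v(\beta_n,v)\mid X=x\}$ in $H$ is $\theta(x)$. For some $\eta>0$, the variable $N=\sup_{|v-\theta(X)|\le\eta}|\ell_{vvv}(\beta_n,v)|$ satisfies $E(N\mid X)\le C$.

Conditions B2–B4 are taken from Conditions A2–A4 of Claeskens & Carroll and from their definition of $\theta(x,\beta)$, with three points made explicit. The bounds are uniform in $n$. The suprema and the local fit refer to a compact range $H$. The smoothness in $x$ assumed for $\theta(x,\beta)$ extends to its gradient $g$, as the $h^2$ bias in their Lemma A1 requires; Remark 1 treats the case without this. Theorems 1 and 2 use neither their Kullback–Leibler condition nor their moments of order $\lambda>2$.

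*Notation.* Below, $n$ is large and $t=\beta-\beta_n$ satisfies $|t|<2\epsilon_n$. Positive constants $c$, $C$ and those in $O(\cdot)$ are nonrandom and independent of $n$, $x$ and $t$.

Describe a line by the vector $a\in H^2$ of its values at $x-h$ and $x+h$. Its value at $X$ is $z^{\rm T}a$, where $z=z(s)=(1-s,1+s)^{\rm T}/2$ and $s=(X-x)/h$. Write

$$\langle\phi\rangle=n^{-1}\sum_jK_h(X_j-x)\phi_j,\qquad \kappa^2=\kappa^2(x)=1+E\langle M^2\rangle.$$

Criterion (2) becomes $Q(\beta,a)=\langle\ell(\beta,z^{\rm T}a)\rangle$, and we denote a maximizer by $\hat a$. We have

$$E\kappa^2(X)\le C,\quad \kappa^2\le C/h,\quad \epsilon_n\sup_x\kappa\to0,\quad E\langle M\rangle\le C\kappa,\quad E\langle zz^{\rm T}\rangle\ge cI.\tag{A1}$$

The first two bounds hold because $f$ and $K$ are bounded. The third follows from $nh^2\to\infty$, or from boundedness of $\kappa$ when $E(M^2\mid X)$ is bounded. The fourth is the Cauchy–Schwarz inequality. The last holds, also at the boundary, because at least one half of each window lies in the support of $X$.

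Let the vector $a_0$ and the matrix $B$ describe the tangent lines at $x$ to $\theta$ and $g^{\rm T}$. They are bounded, and within the window

$$z^{\rm T}a_0=\theta(X)+O(h^2),\qquad z^{\rm T}B=g(X)^{\rm T}+O(h^2),\tag{A2}$$

with no error at $X=x$.

*Asymptotic theory for the nonparametric part of the model.*

**LEMMA A1.** *Let $\phi(v)$ be a function of one observation and of $v\in H$ which, with its first three derivatives in $v$, is bounded by $M$. Let $p$ be a polynomial. Then the centred version $R$ of $\langle p(z)\phi(z^{\rm T}a)\rangle$ satisfies $\sup_{x,a}|R|=o_P(1)$.*

*Proof.* On an interval of length at least $c$, an absolutely continuous function satisfies $\sup F^2\le C\int(F^2+F'^2)$, as is seen by integrating $(F^2)'=2FF'$. Apply this successively to the two coordinates of $a$ and to $y=x/h$. This bounds $\sup R^2$ by a constant times the sum of eight integrals $\iint(\partial R)^2\,da\,dy$, where $\partial$ differentiates at most once in each variable.

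Since $K$ is Lipschitz on the real line, each $\partial R$ is a centred average with variance at most $C(nh^2)^{-1}E\{M^2\,1(|X/h-y|\le1)\}$. Integration gives $E\sup R^2\le C/(nh^2)\to0$. $\square$

**LEMMA A2.** *Uniformly in $x$ and $t$, $\hat a-a_0=o_P(1)$. There is $\eta_1>0$ such that, with probability tending to one, for all $x$ and $t$,*

$$\langle M\rangle\le C\kappa,\qquad -Q_{aa}(\beta_n+t,a)\ge cI\quad(|a-a_0|\le\eta_1),\tag{A3}$$

*and $\hat a$ is unique, solves $Q_a=0$ and is continuously differentiable in $t$.*

*Proof.* Lemma A1 gives $\langle M\rangle\le C\kappa$ and $\langle N\rangle\le C$ for all $x$, with probability tending to one. By (A2),

$$Q_{aa}(\beta_n+t,a)=\langle zz^{\rm T}\ell_{vv}\{\beta_n,\theta(X)\}\rangle+O\{|t|\langle M\rangle+(|a-a_0|+h^2)\langle N\rangle\}$$

for $a$ near $a_0$. By Lemma A1, the first term is uniformly within $o_P(1)$ of $E\langle zz^{\rm T}G_{vv}(X)\rangle\le-cI$. Together with (A1), this proves (A3) for small $\eta_1$.

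Let $m(v)=E\{\ell(\beta_n,v)\mid X\}$. Conditions B3 and B4 give

$$m'\{\theta(X)\}=0,\qquad -C\le m''(v)\le-c\quad\text{within a fixed distance of }\theta(X).\tag{A4}$$

As $m'$ has no other zero, $m$ is monotone on either side of $\theta(X)$. Since $H$ is bounded, it follows that $m\{\theta(X)\}-m(v)\ge c\{v-\theta(X)\}^2$ throughout $H$. By (A1), (A2) and (A4),

$$EQ(\beta_n,a_0)-EQ(\beta_n,a)\ge c|a-a_0|^2-Ch^4.$$

Lemma A1 and the bound on $\langle M\rangle$ show that $Q(\beta_n+t,a)=EQ(\beta_n,a)+o_P(1)$ uniformly. Hence $\hat a-a_0=o_P(1)$ uniformly. Every maximizer is thus interior to the ball in (A3). Strict concavity and the implicit function theorem give the remaining claims. $\square$

The next lemma linearizes the error

$$\hat v=\hat\theta(x,\beta_n+t)-\theta(x)-g(x)^{\rm T}t$$

together with its gradient $\hat v_t$. Put $\kappa_i=\kappa(X_i)$ and $\Gamma_i=M_i+\kappa_i(1+|\xi_i|)$. Since $E(\xi^2\mid X)=-G_{vv}$ is bounded, (A1) gives $E\Gamma_i^2\le C$.

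**LEMMA A3.** *There is an average $L(x)=n^{-1}\sum_j\phi_j(x)$, with $\phi_j(x)=\phi(Y_j,Z_j,X_j,x)$, such that*

$$E|L(x)|^2\le Cr^2,\qquad |\phi_i(X_i)|\le C\Gamma_i/(h\kappa_i),\tag{A5}$$

*and there are bounded nonrandom matrices $F_1(x),F_2(x),F_3(x)$ with the following property. With probability tending to one, for all $x$ and $t$, and with $\rho=|L(x)|+|t|$,*

$$\hat v=O(\rho),\qquad \hat v=F_1L+O(\kappa\rho^2),$$

$$\hat v_t=O(\kappa\rho),\qquad \hat v_t=\kappa(F_2L+F_3t)+O(\kappa^2\rho^2).$$

*Proof.* Change variables by putting

$$q(t,d)=Q(\beta_n+t,\,a_0+Bt+d),\qquad \hat d=\hat a-a_0-Bt,$$

so that $\hat v=z(0)^{\rm T}\hat d$. Derivatives of $q$ written without arguments are taken at $(0,0)$. Let $L$ list the entries of

$$q_d,\qquad q_{dt}/\kappa,\qquad (q^*-Eq^*)/\kappa,$$

where $q^*$ runs through all derivatives of orders two and three.

The summands of each $q^*$ are $O(K_hM)$, so $Eq^*=O(\kappa)$ and its variance is $O\{\kappa^2/(nh)\}$. By (A2),

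$$q_d=\langle z\{\xi+O(h^2M)\}\rangle,\qquad q_{dt}=\langle z\{\chi^{\rm T}+O(h^2M)\}\rangle.$$

Thus $Eq_{dt}=O(h^2\kappa)$ by (3), and the variance of $q_d$ is $O\{(1+h^4\kappa^2)/(nh)\}=O\{1/(nh)\}$. Also $Eq_d=E\langle z\,m'(z^{\rm T}a_0)\rangle=O(h^2)$ by (A4). This proves the first part of (A5). For the second, at $x=X_i$ the $i$th summand of $q_d$ is exactly $K_h(0)z(0)\xi_i$, and those of the other entries are $O\{1+M_i/(h\kappa_i)\}$.

The rest is deterministic on the event of Lemma A2. There, all derivatives of $q$ up to order four are $O(\kappa)$, and $\kappa|t|\le1$. Since $q_d(t,\hat d)=0$, the concavity in (A3) gives

$$c|\hat d|\le|q_d(t,0)|\le|q_d|+|q_{dt}||t|+C\kappa|t|^2\le C\rho.$$

Let $J=-Eq_{dd}$, so that $J\ge cI$ by (A1) and (A4). Both $q_{dd}+J$ and $q_{dt}$ are $O(\kappa\rho)$. Taylor's formula therefore turns $q_d(t,\hat d)=0$ into

$$J\hat d=q_d+O(\kappa\rho^2).\tag{A6}$$

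This proves the claims about $\hat v$.

Differentiating $q_d(t,\hat d)=0$ gives $-q_{dd}(t,\hat d)\hat d_t=q_{dt}(t,\hat d)$. The right side is $O(\kappa\rho)$, so $\hat d_t=O(\kappa\rho)$ by (A3). Now use $-q_{dd}(t,\hat d)=J+O(\kappa\rho)$, expand the right side to first order, and substitute (A6):

$$J\hat d_t=q_{dt}+(Eq_{dtt})\,t+(Eq_{dtd})\,J^{-1}q_d+O(\kappa^2\rho^2).$$

Here the third derivatives act on vectors through their last index. The three explicit terms are linear in $(L,t)$, with nonrandom coefficients of size $O(\kappa)$. $\square$

*Asymptotic theory for the parametric part of the model.*

*Proof of Proposition 1.* Differentiability follows from Lemma A2. The $i$th term of $\mathrm{PL}(\beta_n+t)$ is $\lambda(t,\hat v)$, where $\hat v$ is taken at $x=X_i$ and

$$\lambda(t,v)=\ell_i\{\beta_n+t,\ \theta(X_i)+g(X_i)^{\rm T}t+v\}.$$

At the origin $\lambda_t=u_i$, $\lambda_v=\xi_i$, $\lambda_{tv}=\chi_i$ and, by (4), $E\lambda_{tt}=-S_n$. Taylor's formula and Lemma A3 show that the gradient of this term is

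$$\begin{aligned}\lambda_t(t,\hat v)+\lambda_v(t,\hat v)\hat v_t&=u_i+\lambda_{tt}t+\chi_i\hat v+\xi_i\hat v_t+O(M_i\kappa_i\rho^2)\\&=u_i+\Omega_it+\zeta_iL(X_i)+O[\kappa_i\Gamma_i\{|L(X_i)|^2+|t|^2\}],\end{aligned}\tag{A7}$$

where

$$\Omega_i=\lambda_{tt}+\xi_i\kappa_iF_3(X_i),\qquad \zeta_i=\chi_iF_1(X_i)+\xi_i\kappa_iF_2(X_i).$$

These two matrices depend only on observation $i$ and are $O(\Gamma_i)$. By (3), $E\Omega_i=-S_n$ and $E(\zeta_i\mid X_i)=0$.

The average of the $\Omega_i$ is $-S_n+O_P(n^{-1/2})$, and $n^{-1/2}|t|\le r^2+|t|^2$. The average of $\kappa_i\Gamma_i\le\Gamma_i^2$ is $O_P(1)$. It remains to prove two bounds that do not involve $t$:

$$n^{-1}\sum_i\zeta_iL(X_i)=O_P(r^2),\qquad n^{-1}\sum_i\kappa_i\Gamma_i|L(X_i)|^2=O_P(r^2).\tag{A8}$$

Write $L(X_i)=n^{-1}\phi_i(X_i)+L_i$. By (A5), the diagonal terms $n^{-1}\phi_i(X_i)$ contribute at most constant multiples of

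$$\frac1{nh}\,n^{-1}\sum_i\Gamma_i^2,\qquad \frac1{(nh)^2}\,n^{-1}\sum_i\Gamma_i^3.$$

Both are $O_P\{1/(nh)\}$, because $\max_i\Gamma_i\le(\sum_i\Gamma_i^2)^{1/2}=O_P(n^{1/2})=o_P(nh)$.

Given observation $i$, the mean and covariance of $L_i$ are $(n-1)/n$ times those of $L(x)$ at the fixed point $x=X_i$. Its conditional second moment is thus at most $Cr^2$. Taking expectations proves the second bound in (A8).

For the first, put $\bar\phi(x)=EL(x)$ and write

$$n^{-1}\sum_i\zeta_iL_i=\frac{n-1}{n^2}\sum_i\zeta_i\bar\phi(X_i)+\frac1{n^2}\sum_{i\ne j}\zeta_i\{\phi_j(X_i)-\bar\phi(X_i)\}.$$

The single sum has independent centred terms with second moments $O(r^2)$. Each term of the double sum has second moment $O(nr^2)$ by (A5), and has mean zero given either of its two observations. Terms belonging to different unordered pairs are therefore uncorrelated. After normalization, both sums have second moment $O(r^2/n)=O(r^4)$. $\square$

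*Proof of Lemma 1.* By (4) and Condition B3, $S$ is the mean of a Schur complement of a uniformly positive definite matrix, and so is positive definite.

Let $p_n$ and $p_0$ be the densities of one observation under $\beta_n$ and $\beta_0$. Since $p_n\to p_0$ pointwise, Scheffé's lemma gives $\int|p_n-p_0|\to0$. By the Cauchy–Schwarz inequality,

$$\int M|p_n-p_0|\le\Big\{\int M^2(p_n+p_0)\int|p_n-p_0|\Big\}^{1/2}\to0.\tag{A9}$$

The Hessian of $\ell$ is $O(M)$ and has Lipschitz constant $O(M)$. Hence $G(X)$ converges in mean to its value for $\delta=0$. The eigenvalue bounds then show that $g(X)$ converges in probability and that $S_n\to S$.

It follows that the distribution of $u$ converges weakly to its distribution for $\delta=0$, and that $E|u|^2=\mathrm{tr}\,S_n$ converges to the second moment of the limit. The variables $|u|^2$ are therefore uniformly integrable over $n$, which implies Lindeberg's condition. $\square$

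*Supplementary remarks.* Neither remark is used above.

*Remark 1.* If $g$ has only one bounded derivative, Theorems 1 and 2 hold when $nh^2\to\infty$ and $nh^6\to0$. In that case $\tau=Eq_{dt}=O(h)$, and we omit $q_{dt}/\kappa$ from $L$. The right side of (A6) gains $\tau t$, while $\hat d_t$ gains the nonrandom term $J^{-1}\tau$ and a remainder $O(h\kappa\rho)$. So (A7) gains independent centred terms of size $O(h|\xi_i|)$ and a remainder $O(h\Gamma_i\rho)$. By (A8) and the Cauchy–Schwarz inequality their averages are $O_P\{h(r+|t|)\}$, which leaves (7) unchanged.

*Remark 2.* Suppose that $\beta$ ranges over a compact convex neighbourhood of $\beta_0$ on which the bound $M$ holds. Put $m_0(x,\beta,v)=E_0\{\ell(\beta,v)\mid X=x\}$, where $E_0$ refers to $\beta_0$. Assume that $m_0$ has a unique maximizer $\theta_0(x,\beta)$ in $v$, and that $\Phi(\beta)=E_0\ell\{\beta,\theta_0(X,\beta)\}$ is maximized only at $\beta_0$; the latter is the Kullback–Leibler condition. Then any global maximizer of $\mathrm{PL}$ in a submodel is consistent. Theorem 1 therefore applies to it when $E(M^2\mid X)$ is bounded.

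To prove this, take $x=X_1$. A variance bound, (A9) and continuity of translation in $L^1$ give

$$Q(\beta,a)\to f(X_1)\int K(s)\,m_0\{X_1,\beta,z(s)^{\rm T}a\}\,ds$$

in probability. The convergence is uniform in $(\beta,a)$, since both sides have Lipschitz constants $O_P(1)$. For each $\beta$, the limit is maximized only by the constant line at height $\theta_0(X_1,\beta)$. By compactness, the bounded variable $R_1=\sup_\beta|\hat\theta(X_1,\beta)-\theta_0(X_1,\beta)|$ is $o_P(1)$. By symmetry of the observations,

$$E\sup_\beta\Big|n^{-1}\mathrm{PL}(\beta)-n^{-1}\sum_i\ell_i\{\beta,\theta_0(X_i,\beta)\}\Big|\le E(M_1R_1)\to0.$$

The last average has summands continuous in $\beta$ and bounded by $M_i$. By a finite covering, Chebyshev's inequality and (A9), it converges uniformly to $\Phi$. Consistency follows.
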